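# Evaluating the capped ℓ₁-path of sparse quadratic minimization with a Stieltjes matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Han, Gómez, Cui and Pang proposed a discontinuous path of local minimizers of the capped ℓ₁-problem as an inexpensive substitute for the ℓ₀-path. This paper asks how hard it is to find, by any method, the point of that path at one prescribed value of the parameter. We show that deciding whether a given variable is nonzero at that point is PSPACE-complete, even for a Gaussian Markov random field on a square grid with unit sparsity weights. The problem is $\mathrm P^{\mathrm{NP}}$-complete when the Stieltjes matrix is arbitrarily close to the identity. In both settings the entire ℓ₀-path is computable in polynomial time. The two settings are separated by a positive result: with unit weights, the path has at most $6\kappa n$ discontinuities, where $\kappa$ is the condition number and $n$ the dimension, whatever the linear term and the cap.

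**Keywords** Sparse optimization · Solution paths · Local minimizers · Hysteresis · Computational complexity

**Mathematics Subject Classification** 90C20, 90C26, 90C31, 90C60, 62J07

## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. Let $q\in\mathbb R^n$, $p\in\mathbb R^n_{++}$ and $\varphi(x)\triangleq q^\top x+\frac12x^\top Qx$. For a parameter $\gamma>0$, we are concerned with:

- The ℓ₀-problem
$$\underset{x\in\mathbb R^n}{\textbf{minimize}}\ \ \varphi(x)+\gamma\sum_{i:\,x_i\ne0}p_i. \tag{1}$$
- For a cap $\delta>0$, the capped ℓ₁-problem
$$\underset{x\in\mathbb R^n}{\textbf{minimize}}\ \ \varphi(x)+\gamma\sum_{i=1}^np_i\min\Big(\frac{|x_i|}{\delta},1\Big). \tag{2}$$

Algorithm III of He et al. [10] defines a path of local minimizers of (2), which we call the *locmin path*. It starts at $x=0$ and follows a local minimizer as $\gamma$ decreases. When that minimizer disappears, the path jumps to another by a monotone restoration procedure. We study the following problem.

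> **SELECTED.** Given rational $(Q,q,p,\delta)$, a rational $\gamma^*>0$ and an index $i$, is the $i$th component of the locmin path nonzero at $\gamma^*$?

### 1.1 Motivation

The main application in [10] is sparse inference in a Gaussian Markov random field (GMRF) on a graph $(V,E)$, typically a square grid. With observations $\hat y$, the loss $\varphi$ equals, up to a constant,
$$\sum_{i\in V}\frac{(\hat y_i-x_i)^2}{\sigma_i^2}+\sum_{\{i,j\}\in E}\frac{(x_i-x_j)^2}{d_{ij}},\qquad \sigma_i^2,\ d_{ij}>0. \tag{3}$$
Once $\gamma^*$ is chosen, the reported estimate is a single point of the path. It is natural to ask whether this point can be found without tracing all that precedes it.

The length of the path does not decide the question. The ℓ₁-path of a general positive definite matrix can have exponentially many pieces [12], yet each of its points solves one convex quadratic program. The locmin path differs in that its current local minimizer depends on its earlier ones. The issue is how much computation this memory can support.

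### 1.2 Summary of results and outline of paper

With nonnegative variables, the locmin path has $O(n)$ pieces and can be traced in polynomial time [10, Theorem 21]. For variables of unrestricted sign, we prove the following.

- The path has at most $6\max_i(Q_{ii}/p_i^2)\,p^\top Q^{-1}p$ discontinuities (Theorem 4). For the GMRF tested in [10], this gives $6(1+4\sigma^2)n$.
- For each fixed $\varepsilon\in(0,1)$, SELECTED is $\mathrm P^{\mathrm{NP}}$-complete on instances with $p=\mathbf 1$ and $\|Q-I\|_2\le\varepsilon$ (Theorem 8).
- SELECTED is PSPACE-complete, even for (3) on a square grid with $p=\mathbf 1$ (Theorem 14).

Sect. 2 describes the path and earlier work. Sect. 3 proves the upper bounds. Sect. 4 interprets instances as networks, and Sects. 5 and 6 give the two reductions.

**Notation:** We write $G\triangleq Q^{-1}$, $a_+\triangleq\max(a,0)$ and $\operatorname{soft}(a)\triangleq\operatorname{sign}(a)(|a|-1)_+$. The *size* of a rational number is its bit length. $\mathrm P^{\mathrm{NP}}$ is the class of problems decidable in polynomial time with an NP oracle.

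## 2 Details of the problem setting

We use the increasing *time* $t\triangleq\delta/\gamma$. The objective of (2) is then $\theta_t\triangleq\varphi+P/t$, where $P(x)\triangleq\sum_ip_i\min(|x_i|,\delta)$. By [10, Proposition 10], $x$ is directionally stationary (dstat), or equivalently a local minimizer, if and only if $|x_i|\ne\delta$ for all $i$ and
$$t(q+Qx)+\xi=0,\qquad \xi_i\in p_i\,\partial|x_i|\ \text{ if }|x_i|<\delta,\qquad \xi_i=0\ \text{ if }|x_i|>\delta. \tag{4}$$
We impose no bounds on $x$. Every point generated below satisfies $\varphi(x)\le0$, so sufficiently large finite bounds would change nothing.

The locmin path $x(t)$ is zero for small $t$ and alternates between two phases.

**Continuous tracing.** With $S=\{i:|x_i|<\delta\}$, the path follows the unique minimizer $x^S(t)$ of $\varphi(x)+t^{-1}\sum_{i\in S}p_i|x_i|$ until some component, the *trigger*, reaches $\pm\delta$. We call the point $\bar x$ reached at that time the *limit point*.

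**Restoration.** Suppose the trigger arrives from below. Place each index $i$ in $S^-_>$, $S^-_<$, $S^+_<$ or $S^+_>$ according as $\bar x_i$ lies in $(-\infty,-\delta]$, $(-\delta,0]$, $(0,\delta]$ or $(\delta,\infty)$. The *iterate* $z$ associated with these sets minimizes
$$\Theta(x)\triangleq\varphi(x)+\frac1t\Big[\sum_{i\in S^\pm_<}p_i|x_i|+\sum_{i\in S^\pm_>}p_i\delta\Big] \tag{5}$$
subject to $x_i\ge0$ on $S^+_<\cup S^+_>$ and $x_i\le0$ elsewhere. Indices are then promoted:

- from $S^-_>$ to $S^-_<$ if $z_i\ge-\delta$;
- from $S^-_<$ to $S^+_<$ if $z_i=0$ and $(q+Qz)_i+p_i/t<0$;
- from $S^+_<$ to $S^+_>$ if $z_i\ge\delta$.

This is repeated until no promotion applies, and $x(t)$ is the last iterate. If the trigger arrives from above, one uses the mirror image of this procedure under $x\mapsto-x$. The two versions are called *nondecreasing* and *nonincreasing*.

**Proposition 1** [10, Lemmas 17 and 18, Theorem 19] *Suppose the trigger is unique. In the nondecreasing restoration, the first iterate is $\bar x$ and the iterates are componentwise nondecreasing. Each iterate has $z_i>\delta$ on $S^+_>$ and $z_i>-\delta$ on $S^-_<$. The procedure reaches a dstat point within $3n$ iterations.*

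If two triggers occur simultaneously, we stop the path and let the answer to SELECTED be "no" from then on. This convention plays no part in the lower bounds. Our instances will be *nondegenerate* as required in [10], meaning that no two indices tie in a ratio test of Algorithm III.

**Lemma 2** *Given a rational instance and a rational $\nu>0$, one can in polynomial time make the instance nondegenerate by changing each $q_i$ by at most $\nu$.*

*Proof* Fix a tuple of index sets in [10, Sect. 6.1]. Each ratio belonging to index $i$ is a nonconstant affine function of $(Rq)_i$, where $R$ is an invertible block triangular matrix determined by $Q$ and the tuple. A tie between two indices is thus a nontrivial affine equation in $q$, with coefficients of polynomial size. Substituting $q+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ gives a nonzero polynomial in $\epsilon$. Cauchy's bound gives a common positive lower bound, of polynomial size, on the positive roots of all these polynomials. Take $\epsilon$ smaller than this bound, $\nu$ and $1$. □

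### Earlier work on solution paths

For fixed $\gamma$, problem (1) is polynomially solvable by submodular minimization; see [1] for the sign-restricted setting and [9] for general signs. If $p=\mathbf 1$, its value function has at most $n+1$ pieces [10, Proposition 1]. The whole ℓ₀-path is then obtained from $O(n)$ such solves.

The same lattice argument solves (2) globally. Confine each $x_i$ to one of $(-\infty,-\delta]$, $[-\delta,\delta]$ and $[\delta,\infty)$. The value of the resulting convex program is submodular on $\{-1,0,1\}^n$, so it can be minimized in polynomial time [8]. Finding *some* local minimizer takes strongly polynomial time [7]. The hardness proved here is therefore due entirely to the choice of local minimizer made by the path.

PSPACE-completeness of a path-following rule is known for the Lemke–Howson and homotopy methods [5] and for Dantzig's simplex rule [4]. Exponentially long parametric paths are used to enumerate candidate solutions in [3], and Sharma [15] uses the construction of [12] to prove hardness of tuning the lasso by validation. These results do not concern local minimizers or Stieltjes matrices. For folded concave penalties, conditions that exclude discontinuities appear in [2, 19]. We know of no earlier bound on their number in terms of conditioning.

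We borrow several ideas. Sect. 3 uses an energy–dissipation balance, as in the theory of rate-independent systems [13]. The simulation of directed circuits by clocked symmetric networks with separated weight scales comes from Hopfield nets [14, 16]. Carrying a signal together with its negation is standard for monotone circuits [6], and repeated folding is standard for ReLU networks [18].

## 3 The discontinuities of the path: upper bounds

Call $(-\infty,-\delta)$ and $(\delta,\infty)$ the *outer regions*. An index *exits* at a jump if it lands in an outer region that it did not occupy just before.

**Lemma 3** *If $O$ is the set of indices that exit at a jump at time $t$, then*
$$\theta_t(\bar x)-\theta_t(x(t))\ \ge\ \sum_{i\in O}\frac{p_i^2}{2t^2Q_{ii}}.$$

*Proof* By symmetry, assume the restoration is nondecreasing. Each $i\in O$ is then promoted to $S^+_>$ at some iteration.

Let $z,z'$ be consecutive iterates, let $J$ be the set promoted to $S^+_>$ between them, and let $\Theta$ be the function (5) after the promotions. We have $\Theta\ge\theta_t$ everywhere. Proposition 1 and the promotion rules give $|z_i|\le\delta$ on the new $S^\pm_<$ and $|z_i|\ge\delta$ on the new $S^\pm_>$. Hence $\Theta(z)=\theta_t(z)$.

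For $i\in J$, optimality of $z$ gives $\nabla_i\varphi(z)=-p_i/t$. Put $d_i=p_i/(tQ_{ii})$ on $J$ and $d_i=0$ elsewhere. The point $z+d$ satisfies the new sign constraints, and $d^\top Qd\le\sum_iQ_{ii}d_i^2$. Therefore
$$\theta_t(z')\le\Theta(z')\le\Theta(z+d)\le\theta_t(z)-\sum_{i\in J}\frac{p_i^2}{2t^2Q_{ii}}.$$
Sum over the iterations. □

**Theorem 4** *For every $q$ and $\delta$, the locmin path has at most $6\chi$ jumps, where*
$$\chi\triangleq\Big(\max_i\frac{Q_{ii}}{p_i^2}\Big)\,p^\top Gp.$$
*If $p=\mathbf 1$, then $\chi\le\kappa n$, where $\kappa$ is the spectral condition number of $Q$.*

*Proof* Let $x^0\triangleq-Gq$ and $v\triangleq t(x(t)-x^0)$. By (4), $v=-G\xi$. Since $G\ge0$, we have $|v|\le Gp$. Define
$$\mathcal E(t)\triangleq t^2\big[\theta_t(x(t))-\theta_t(x^0)\big]=\tfrac12v^\top Qv+t\big[P(x(t))-P(x^0)\big].$$
Then $\mathcal E(0+)=0$. Because $v^\top Qv\ge|v|^\top Q|v|$, we also have
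$$\mathcal E(t)\ge\tfrac12|v|^\top Q|v|-p^\top|v|\ge-\tfrac12p^\top Gp. \tag{6}$$

Between jumps, write $x=x(t)$. Danskin's theorem and (4) give
$$\mathcal E'(t)=2t\big[\varphi(x)-\varphi(x^0)\big]+P(x)-P(x^0)=\xi^\top(x^0-x)+P(x)-P(x^0).$$
The last expression is a sum over the indices.

- If $|x_i|<\delta$, then $\xi_ix_i=p_i|x_i|$, so the $i$th term is at most $p_i(|x_i^0|-\delta)_+$.
- If $|x_i|>\delta$, the $i$th term equals $p_i(\delta-|x_i^0|)_+$.

Put $a_i\triangleq\big||x^0_i|-\delta\big|$. The $i$th term is at most $p_ia_i$, and it is positive only if $\delta$ lies strictly between $|x_i|$ and $|x_i^0|$. In that case $ta_i\le|v_i|\le(Gp)_i$. The positive part of the $i$th term thus has integral at most $p_i(Gp)_i$ over all times.

So $\mathcal E$ increases by at most $p^\top Gp$ in total during continuous tracing. By (6), it decreases by at most $\frac32p^\top Gp$ in total at jumps. By Lemma 3, each exit of $i$ accounts for a decrease of $p_i^2/(2Q_{ii})$. Hence there are at most $3\chi$ exits.

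At every jump the trigger either exits or returns to $(-\delta,\delta)$. Since the path starts at zero, each index has no more returns than exits. This gives the bound $6\chi$. The last assertion follows from $Q_{ii}\le\lambda_{\max}(Q)$ and $\mathbf 1^\top G\mathbf 1\le n/\lambda_{\min}(Q)$. □

The order in $n$ is best possible: $Q=I$, $p=\mathbf 1$ and distinct $|q_i|>\delta$ give $n$ jumps.

**Corollary 5** *For (3) on a square grid with $\sigma_i=\sigma$, $d_{ij}=1$ and $p=\mathbf 1$, the path has at most $6(1+4\sigma^2)n$ jumps.*

*Proof* Here $Q\mathbf 1=2\sigma^{-2}\mathbf 1$ and $Q_{ii}\le2(\sigma^{-2}+4)$. □

**Proposition 6** *SELECTED belongs to PSPACE. It belongs to $\mathrm P^{\mathrm{NP}}$ on any class of instances for which $\chi$ is polynomially bounded.*

*Proof* Suppose the path is at a dstat point at $\gamma_0$, with set $S$. Fix a sign pattern on $S$, an index $i$ and one of the values $\pm\delta$. Consider the optimality conditions for $x^S$ with that pattern, together with $x_i=\pm\delta$. They form a system of linear equations and weak inequalities in $(x,\gamma)$. Its feasible values of $\gamma$ form a closed interval that omits $\gamma_0$. The finite endpoints have size polynomial in the original input, independently of earlier jumps.

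The next jump occurs at the largest positive right endpoint below $\gamma_0$, if there is one. Whether some interval meets $[\gamma,\gamma_0]$ is an NP question. Binary search and rational reconstruction therefore find that endpoint in polynomial time with an NP oracle. The limit point and the restoration require $O(n)$ convex quadratic programs.

Repeating this until $\gamma^*$ is reached uses polynomial space. By Theorem 4, it takes at most $6\chi+1$ rounds. □

## 4 Instances as networks

From now on $p=\mathbf 1$. We specify an instance by $Q$, a vector $b$ and a *type* for each index. The type determines a base value $o_i$, listed in the table below. We set
$$q\triangleq-b-Qo,\qquad \delta>2\|G\|_\infty(\|b\|_\infty+2).$$
This choice of $\delta$ leaves room for the perturbation of Lemma 2, which we regard as a perturbation of $b$. With $v\triangleq t(x-o)$, condition (4) reads
$$Qv=tb-\xi. \tag{7}$$
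For $t\ge1$, it follows that $\|x-o\|_\infty<\delta/2$ at every dstat point and limit point. The same holds for restoration iterates, which lie between two such points.

Define the *output* $y_i\triangleq Q_{ii}v_i$ and the *input* $h_i\triangleq tb_i-\sum_{j\ne i}Q_{ij}v_j$. Then $y_i=h_i-\xi_i$, which gives:

| Type | $o_i$ | Output |
|---|---|---|
| gate | $0$ | $y_i=\operatorname{soft}(h_i)$ |
| wire | $2\delta$ | $y_i=h_i$ |
| source | $\mp\delta/2$ | $y_i=h_i\pm1$ |
| relay | $\delta$ | $y_i=h_i-1+s_i$ |

The *state* of a relay is $s_i=1$ (on) if $y_i>0$, and $s_i=0$ (off) if $y_i<0$. Only relays can be triggers. A gate has $x_i\ne0$ exactly when $|h_i|>1$.

At wires and sources, $\xi_i$ is constant, so any set of them can be eliminated from (7). The reduced system has the form $Qv=tb+c-\xi$, where $Q$ now denotes a Schur complement, again Stieltjes. The constant vector $c$ vanishes if only wires are eliminated. We define inputs and outputs for the reduced system in the same way, with the *drive* $tb_i+c_i$ in place of $tb_i$. The table remains valid.

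**Lemma 7** *In the original or any reduced system, the following hold along the path for each relay $i$.*

(a) *For $t\ge1$, the relay is on if $h_i\ge1$ and off if $h_i\le0$.*

(b) *If it switches on at $t>1$, then $h_i\ge1$ at $x(t)$. If it switches off, then $h_i\le0$ at $x(t)$.*

*Proof* Part (a) follows from $y_i=h_i-1+s_i$ and the definition of $s_i$.

If $i$ switches on, the restoration is nondecreasing, and $i$ is promoted from $S^+_<$ at an iterate $z$ with $z_i\ge\delta$. Wires and sources are never promoted, and their sign constraints are inactive. Thus (7) holds at $z$ in all eliminated rows, and in row $i$ with $\xi_i=1$. Hence $h_i=y_i+1\ge1$ at $z$. The input is nondecreasing in $x$, and $x(t)\ge z$.

If $i$ switches off, it leaves $S^+_>$ at an iterate of a nonincreasing restoration with $0<z_i\le\delta$ and $\xi_i=0$. There $h_i=y_i\le0$, and $x(t)\le z$. □

We need one more device. Let $A$ be an arithmetic progression with $2^r$ terms, center $a$ and difference $\Lambda$. Repeated reflection gives
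$$\operatorname{dist}(\tau,A)=|f_r|,\qquad f_0=\tau-a,\qquad f_j=|f_{j-1}|-2^{r-1-j}\Lambda. \tag{8}$$
On a bounded range, (8) also computes the triangular wave
$$\Delta_T(\tau)\triangleq T/4-\operatorname{dist}(\tau,\ T/4+T\mathbb Z).$$
This wave has period $T$, is positive on $(0,T/2)$ and negative on $(T/2,T)$, and satisfies $|\Delta_T(\tau)|=\operatorname{dist}(\tau,\frac T2\mathbb Z)$.

## 5 Evaluating the path: well-conditioned matrices

In this construction, continuous tracing runs through all assignments of a formula. Two relays record the last bit of the first satisfying assignment encountered.

**Theorem 8** *Fix a rational $\varepsilon\in(0,1)$. SELECTED is $\mathrm P^{\mathrm{NP}}$-complete on instances with $p=\mathbf 1$ and $\|Q-I\|_2\le\varepsilon$. Hardness holds for nondegenerate instances.*

*Proof* Membership follows from Theorem 4 and Proposition 6. We reduce from the following $\mathrm P^{\mathrm{NP}}$-complete problem [11]: given a CNF formula in $k$ variables, decide whether it is satisfiable and its lexicographically largest satisfying assignment ends in 1.

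*Step 1: enumerating assignments.* For $t\in[1,3]$, put $\tau=2^{k+1}(t-2)$ and $D_i=\Delta_{2^{k-i+2}}(\tau)$. Read $D_i>0$ as "variable $i$ is true". The *cells* $(0,2),(2,4),\dots$ then list the assignments in decreasing lexicographic order, and all $|D_i|\ge1$ at their midpoints. Give each literal the corresponding value $\pm D_i$. For $j\in\{0,1\}$, let
$$g_j\triangleq\Big(\min\Big\{1,\ \tau,\ (2j-1)D_k,\ \min_{\text{clauses}}\ \max_{\text{literals}}\pm D_i\Big\}\Big)_+ .$$
Then $g_j=1$ at the midpoint of each satisfying cell with last bit $j$, and $g_j=0$ outside these cells.

By (8), a layered ReLU circuit of polynomial size computes $g_0$ and $g_1$. Accompany each unit $\max(0,z)$ by its negative $\min(0,-z)$, so that negative weights become unnecessary. We obtain $d$ layers of units
$$u_i=\psi_i\Big(a_i(t)+\sum_{i'}w_{ii'}u_{i'}\Big),\qquad w_{ii'}\ge0.$$
Here $\psi_i$ is $\max(0,\cdot)$ or $\min(0,\cdot)$, $a_i$ is affine, and the sum runs over the preceding layer. The last layer contains $g_1$ and $-g_0$. Choose $K\ge1$ of polynomial size that bounds the total weight incident with each unit, and the absolute values of all coefficients and of all arguments of the $\psi_i$.

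*Step 2: the instance.* Put $\beta=\varepsilon/10$. Choose an integer $M$, depending only on $\varepsilon$, and $\mu>0$ of polynomial size such that
$$M\ge\beta^{-2},\qquad \mu\le\frac{\beta}{2dK^d(K+1)},\qquad \zeta\triangleq4\mu+\frac4M\le\frac\beta{100}.$$
Let $\lambda\triangleq\mu^{d+1}$. We first describe a reduced system with unit diagonal, so that $y=v$. A *coupling* $w$ means a symmetric pair of entries $-w$.

- A unit in layer $l$ becomes a gate with drive $\pm1+\mu^la_i(t)$, with the plus sign for $\max$. Its couplings are $\mu w_{ii'}$.
- Relays $R_1$ and $R_0$ have drives $1-\lambda/2$ and $\lambda/2$. They have coupling $\beta$ with each other, and coupling $\mu$ with the gates for $g_1$ and $-g_0$, respectively.
- $R_1$ has coupling $2/M$ with each of $M$ gates of drive $t-3$. Likewise, $R_0$ has coupling $2/M$ with each of $M$ gates of drive $3-t$.
- A *readout* gate of drive $1-\mu/4$ has coupling $\mu$ with $R_1$.

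All constant terms satisfy $|c_i|\le3$. To produce $c_i\ne0$, attach to $i$ a set of $M$ sources, each with diagonal entry 1, $b=0$, base value $-\operatorname{sign}(c_i)\delta/2$ and coupling $|c_i|/M$. Raise $Q_{ii}$ to $1+c_i^2/M$. Eliminating these sources gives exactly the system described.

A star with $M$ couplings $w$ has norm $w\sqrt M$. Hence
$$\|Q-I\|_2\le 9/M+3/\sqrt M+2/\sqrt M+\beta+2\mu K\le\varepsilon.$$
In particular, $Q$ is Stieltjes. Apply Lemma 2 so that each reduced drive changes by at most $\mu\lambda$ on $[1,3]$.

*Step 3: controlling the feedback.* Let $v_1,v_0$ be the relay outputs and $V\triangleq\max(|v_0|,|v_1|)$. Let $E_l$ be the largest value of $|v_i/\mu^l-u_i|$ over the gates of layer $l$, with $E_0=0$ and $E=\max_lE_l$. The function soft is 1-Lipschitz, and $\operatorname{soft}(\pm1+\mu^lz)=\mu^l\psi_i(z)$ for $|z|\le K$. Thus
$$E_l\le KE_{l-1}+\mu^2K(K+1+E+V/\lambda).$$
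It follows that $E\le dK^d\mu^2(K+1+E+V/\lambda)$, and hence $\lambda E\le\mu(\lambda+V)$.

Put $\rho\triangleq(2-t)_+$. The two groups of $M$ gates contribute $-2\rho$ to the input $h_1$ of $R_1$ and $2\rho$ to the input $h_0$ of $R_0$, each within $4V/M+2\mu\lambda$. The readout contributes at most $\mu V$ in absolute value.

Say that $R_1$ has *fired* if it is on, and $R_0$ if it is off. Let $f_j\in\{0,1\}$ indicate firing. Set $m_1=1-h_1$, $m_0=h_0$, $z_1=-v_1$ and $z_0=v_0$. The estimates above give
$$z_j=m_j-f_j,\qquad \big|m_j-2\rho-\lambda(\tfrac12-g_j)+\beta z_{1-j}\big|\le\zeta(\lambda+V). \tag{9}$$
In particular, $V\le4$. By Lemma 7, $f_j$ can rise only when $m_j\le0$, and fall only when $m_j\ge1$.

*Step 4: following the path.* At $t=1$, (9) gives $m_j>1$, so neither relay has fired. Let $B\triangleq2\rho+\lambda/2$. As long as neither has fired, we have $m_j=z_j>0$, and (9) yields $V\le2B$. Consequently
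$$|m_j-B+\lambda g_j|\le B/2.$$
This is impossible when $g_j=1$ and $\rho=0$. So if there is a satisfying cell, a jump occurs no later than the midpoint of the first one.

At the limit point of the first jump after $t=1$, the same inequality holds by continuity. The trigger $R_j$ has $m_j=0$ there, which forces $g_j>0$. Thus no jump occurs in $(1,3]$ if the formula is unsatisfiable. Otherwise, the first jump occurs in the first satisfying cell, and $j$ is the last bit of that cell.

The trigger fires. The other relay does not, because it would have to move against the direction of the restoration. From then on $\rho=0$, so $|m_j|\le\frac12$ by (9). Hence $R_j$ stays fired, with $z_j\le-\frac12$. This gives
$$m_{1-j}\ge\beta/2-\lambda/2-5\zeta>0,$$
so the other relay never fires.

The readout has input $1+\mu(v_1-\frac14)$, within $\mu\lambda$. At $t=3$ it is therefore nonzero exactly when $R_1$ has fired. □

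## 6 Evaluating the path: the GMRF problem

To simulate a long computation, relays must be reused exponentially often. This creates a difficulty. Reversing a relay requires its input to change by 1, whereas diagonal dominance makes the rapidly oscillating signals obtained from (8) exponentially small. We therefore build an oscillator whose amplitude comes from relay jumps. The small signals determine only its timing.

### 6.1 Realizing a layout on the grid

A *layout* consists of $n$ typed indices, numbers $|b_i|\le6$, and arcs $j\to i$ of weight $w_{ij}>0$, with $w_{ij}=0$ for absent arcs. It must satisfy three conditions:

- The underlying graph is planar.
- The weights leaving each index sum to at most $7/8$.
- There is a set of relays, the *memory*, within which arcs come in opposite pairs of equal weight. Contracting this set to one vertex leaves an acyclic digraph.

**Lemma 9** *Given a rational layout and a rational $e\in(0,1)$, one can construct in polynomial time a nondegenerate instance of (3) on a square grid with the following property. Eliminating some wires leaves the indices of the layout, and along the path for $t\in[1,2]$,*
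$$|y_i|\le240n,\qquad \Big|h_i-tb_i-\sum_jw_{ij}y_j\Big|\le e.$$

*Proof* Let $\epsilon=e/(500n)$. Choose integer levels $0\le l(i)\le n$ that are constant on the memory and increase strictly along all other arcs. Put $Q_{ii}=\epsilon^{-l(i)}$, and put $Q_{ij}=Q_{ji}=-w_{ij}Q_{jj}$ for each arc $j\to i$. The off-diagonal ratios $W_{ij}\triangleq-Q_{ij}/Q_{jj}$ are within $\epsilon$ of $w_{ij}$. Their column sums are below 1, so $Q$ is a strictly diagonally dominant Stieltjes matrix.

The required estimates hold for any system whose ratios are within $2\epsilon$ of $w_{ij}$ and whose vector $b'$ is within $\epsilon$ of $b$. Indeed, $y=tb'-\xi+Wy$, and the column sums of $W$ are at most $15/16$. Thus $\|y\|_1\le240n$, and each input has error at most $2\epsilon+480n\epsilon\le e$.

A planar graph is a minor of a square grid of side $O(n)$, and a model can be found in polynomial time from a visibility representation [17]. Enlarge its connected branch sets $B_1,\dots,B_n$ so that they partition the grid. Let $U$ be the matrix whose columns are their indicator vectors.

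Write $Q$ as $\operatorname{diag}(Q\mathbf 1)$ plus a weighted Laplacian. Spread $(Q\mathbf 1)_i$ evenly over the diagonal on $B_i$, and place each Laplacian weight on one grid edge between the corresponding branch sets. This gives a positive definite $Q_0$ with $U^\top Q_0U=Q$. Let $L_1$ be the Laplacian of the edges inside branch sets, and $L_2$ that of the whole grid. Then
$$Q(M)\triangleq Q_0+ML_1+M^{-1}L_2$$
is the Hessian of a loss (3) on the grid. Every linear term arises from suitable observations $\hat y$.

Since $\ker L_1=\operatorname{range}U$, we have $Q(M)^{-1}\to UQ^{-1}U^\top$ as $M\to\infty$. Pick one representative in each $B_i$. The Schur complement of $Q(M)$ onto the representatives then tends to $Q$. Its entries are rational functions of $M$ of polynomial degree, with coefficients of polynomial size. Hence an $M$ of polynomial size brings its ratios within $2\epsilon$ of $w_{ij}$.

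Give the representatives their types and their $b_i$. Make all other vertices wires with $b=0$, and apply Lemma 2 with a sufficiently small $\nu$. □

Below, $a\approx b$ means $|a-b|=O(ne)$ with an absolute constant. The number $e$ is chosen last, so that these errors are smaller than every margin used. Any bounded constant can be added to an input, with error $O(e)$, by a bounded number of pendant sources with $b=0$. We do this without further comment.

### 6.2 Small signals and a large oscillator

For an integer $m$ to be fixed later, let $T_k\triangleq8\cdot3^{m-k}$, $N\triangleq3T_0$ and $\tau\triangleq N(t-1)\in[0,N]$.

**Lemma 10** *Let $f=c-\operatorname{dist}(\tau,A)$, with $A$ as in (8) and rational data. There is $\eta>0$ of polynomial size, independent of $e$, with the following property. For $|\lambda|\le\eta$, a planar acyclic gadget with $O(r+1)$ indices, attached by one arc, adds $\approx\lambda f$ to a given input. The same holds for $\lambda f_+$.*

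*Proof* Choose $K$ of polynomial size so that all functions and coefficients involved in computing $f$ from $t\in[1,2]$ by (8) are at most $K$ in absolute value. Start with two wires whose outputs are $\pm f_0/K$.

Suppose two wires carry $\pm u$, with $|u|\le1$. Let each feed two gates with weight $1/3$, and add the constants $+1$ and $-1$ to the inputs of these two gates. The four outputs are $\max(\pm u,0)/3$ and $\min(\pm u,0)/3$. Feed the first two into one new wire and the last two into another, again with weight $1/3$. The new wires carry $\pm|u|/9$, to which opposite constants may be added.

After $r+1$ stages, we have wires carrying $\pm9^{-r-1}f/K$. One more gate gives either sign of $f_+$, scaled by a further $1/3$. Each stage multiplies the incoming error by at most $2/9$ and adds $O(e)$. Take $\eta=9^{-r-2}/K$, and adjust the weight of the attaching arc.

Each stage is an 8-cycle on which the two new wires are opposite. Drawing each cycle inside the preceding one gives a planar embedding. □

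We use a common $\eta$ for all gadgets.

The output $h-1+s$ of a single relay mixes its state with its input. To isolate the state, define a *latch* to be a chain of relays $0,1,\dots,L$ with
$$h_j\approx\tfrac12+\tfrac78y_{j-1}\quad(j\ge1),\qquad L\triangleq\lceil\log_{8/7}(1/e)\rceil.$$
Its input is $h_0$, and its *value* is $Z\triangleq\frac12+\frac18y_L$. The latch is on (off) if all its relays are on (off). Adding $aZ$ to another input requires an arc of weight only $a/8$.

**Lemma 11** *A latch has the following properties.*

(a) *Its value is always within $O(ne)$ of $[0,1]$. Moreover, $Z\approx1$ if it is on and $Z\approx0$ if it is off.*

(b) *It is on whenever $h_0\ge1$, and once on, it stays on while $h_0>0$. It is off whenever $h_0\le0$, and once off, it stays off while $h_0<1$.*

*Proof* Unrolling $y_j\approx\frac78y_{j-1}+s_j-\frac12$ and using $|y_0|\le240n$ gives
$$Z\approx\sum_{j=1}^L\tfrac18\big(\tfrac78\big)^{L-j}s_j,$$
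which proves (a).

If $h_j\ge1$, then relay $j$ is on and $y_j\ge1$, so $h_{j+1}\ge1$. If relay $j$ stays on, then $y_j>0$, so $h_{j+1}>0$ and relay $j+1$ cannot switch off, by Lemma 7. Induction proves the first half of (b). The second half is symmetric. □

The next construction uses the classical principle of the three-phase frequency tripler.

**Lemma 12** *There is a planar acyclic gadget, of size polynomial in $m$ and $L$, containing a latch that for $\tau\in[2T_0,3T_0]$ is on when $\tau\bmod8\in[1,3]$ and off when $\tau\bmod8\in[5,7]$.*

*Proof* Say that a latch *follows $(T,a)$ from $\tau'$* if, for $\tau\ge\tau'$, it is on whenever $\Delta_T(\tau-a)\ge1$ and off whenever $\Delta_T(\tau-a)\le-1$.

*Step 1: timing a latch.* Suppose its input is $\approx F+\eta\Delta_T(\tau-a)$, where $F$ is within $O(ne)$ of $[0,1]$. Suppose also that, from $\tau'$ on, $F\approx1$ at $\tau\equiv a+1$ and $F\approx0$ at $\tau\equiv a+1+T/2 \pmod T$. We claim that the latch follows $(T,a)$ from $\tau'+T/2$.

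On a maximal interval where $\Delta_T(\tau-a)\ge1$, the input exceeds 1 at the left endpoint and remains positive. Lemma 11 shows that the latch is on throughout. The intervals where $\Delta_T(\tau-a)\le-1$ are symmetric.

*Step 2: the slowest wave.* Let $F=1-(2/T_0)\operatorname{dist}(\tau-1,T_0\mathbb Z)$. As a function of $t$, this is an affine function of slope 6 plus six terms $\pm12(t-t_j)_+$, with $1<t_j<2$. A gate with $b=\pm1/t_j$ outputs $\pm(t-t_j)_+/t_j$. So 48 such gates, with arcs of weight $t_j/4$, supply each term. By Step 1, a latch $A_0$ with input $F+\eta\Delta_{T_0}(\tau)$ follows $(T_0,0)$ from $T_0/2$.

*Step 3: tripling.* Suppose $k<m$ and $A_k$ follows $(T,0)$ from $\tau_k$, where $T=T_k\ge24$. Add three latches, with inputs
$$\begin{aligned}
B_k:&\quad Z(A_k)+\eta\Delta_T(\tau-T/3),\\
C_k:&\quad Z(B_k)+\eta\Delta_T(\tau-2T/3),\\
A_{k+1}:&\quad 2\big[Z(A_k)+Z(B_k)+Z(C_k)\big]-\tfrac52 .
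\end{aligned}$$
Since $\Delta_T(T/3+1)=T/6-1\ge1$, Step 1 applies twice. From $\tau_k+T$ on, $B_k$ follows $(T,T/3)$ and $C_k$ follows $(T,2T/3)$.

From then on, when $\Delta_{T/3}(\tau)\ge1$, two of $A_k,B_k,C_k$ are on and one is off. When $\Delta_{T/3}(\tau)\le-1$, one is on and two are off. The input of $A_{k+1}$ is $\approx\frac32$ in the first case and $\approx-\frac12$ in the second. So $A_{k+1}$ follows $(T_{k+1},0)$ from $\tau_k+T_k$.

Since $T_0/2+\sum_kT_k\le2T_0$, the latch $A_m$ is as required. The weights leaving the last relay of each latch sum to at most $3/8$. Outside the gadgets of Lemma 10, each block of the graph is an edge, or a path together with one additional vertex. Hence the graph is planar. □

### 6.3 The memory and the overall reduction

Let the memory be a tree of maximum degree $D\ge2$. Divide $[2T_0,3T_0]$ into $3^m$ *rounds* of length 8. Each round carries at most one instruction, of one of two kinds:

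- $\mathrm{CLEAR}(i)$: turn relay $i$ off.
- $\mathrm{SET}(i,l)$, with $l\in\{0,1,2\}$: turn $i$ on if at least $l$ of its neighbors are on, and otherwise leave it unchanged.

Put $\alpha\triangleq\min(\eta/2,1/(8D))$ and $\omega\triangleq\alpha/(4D)$. Give each memory relay its own copy of the oscillator in Lemma 12, with value $Z$, and the input
$$h_i\approx\alpha+(1-2\alpha)Z+\omega\sum_{j\sim i}y_j+\pi_i(\tau). \tag{10}$$
Here $\pi_i$ is a sum of pulses, one for each instruction addressed to $i$. For a round beginning at $a$, the pulse is
$$\big(\alpha-\omega(l-\tfrac12)\big)\big(1-|\tau-a-2|\big)_+\ \text{ for SET}(i,l),\qquad -2\alpha\big(1-|\tau-a-6|\big)_+\ \text{ for CLEAR}(i).$$

**Lemma 13** *If all errors are at most $\omega/8$, each round executes its instruction and changes no other memory state.*

*Proof* From (10) and $y_i=h_i-1+s_i$, the memory outputs satisfy $|y_i|\le2$. The coupling term in (10) is thus at most $\alpha/2$ in absolute value. A relay receiving no pulse has $0<h_i<1$, and keeps its state by Lemma 7.

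During a CLEAR pulse, $Z\approx0$. Then $h_i<1$ throughout, and $h_i<0$ at the center of the pulse. So the relay ends in the off state.

During a SET pulse, $Z\approx1$ in every copy, and $h_i>0$. Each neighbor has $|y_j-s_j|=|h_j-1|\le2\alpha$. Thus $\sum_{j\sim i}y_j$ is within $1/4$ of the number $u$ of neighbors that are on. If $u\ge l$, then $h_i\ge1+\omega/8$ at the center of the pulse. If $u<l$, then $h_i\le1-\omega/8$ throughout. Lemma 7 completes the proof. □

**Theorem 14** *SELECTED is PSPACE-complete. Hardness holds for nondegenerate instances of (3) on a square grid with $p=\mathbf 1$.*

*Proof* Membership is Proposition 6. We reduce from the following problem: given a Boolean circuit $\Phi:\{0,1\}^k\to\{0,1\}^k$ and $z\in\{0,1\}^k$, decide whether the first bit of $\Phi^{2^k}(z)$ is 1. This is PSPACE-hard, since $\Phi$ can be the transition map of a polynomial-space machine whose halting configurations are fixed.

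*Step 1: a monotone program.* Store every bit together with its complement. By De Morgan's laws, one application of $\Phi$ becomes a polynomially long list of register assignments. Each has the form $X_c\leftarrow X_a\wedge X_b$ with $a\ne b$, or $X_c\leftarrow X_a\vee X_b$. The list ends by copying the output registers to the input registers. Let $X_1$ hold the first bit.

*Step 2: running it on a tree.* The memory has a hub $H$ and a path $H-Y_a-X_a$ for each register. Suppose $H$ and all $Y_a$ are off. Take $l=2$ for $\wedge$ and $l=1$ for $\vee$. The sequence
$$\begin{gathered}
\mathrm{SET}(Y_a,1),\ \mathrm{SET}(Y_b,1),\ \mathrm{SET}(H,l),\ \mathrm{CLEAR}(Y_a),\ \mathrm{CLEAR}(Y_b),\\
\mathrm{CLEAR}(X_c),\ \mathrm{SET}(Y_c,1),\ \mathrm{SET}(X_c,1),\ \mathrm{CLEAR}(Y_c),\ \mathrm{CLEAR}(H)
\end{gathered}$$
performs the assignment, and leaves $H$ and all $Y_a$ off.

The full program clears every memory relay, loads $z$ and its complement by instructions $\mathrm{SET}(\cdot,0)$, and repeats the list for $\Phi$ exactly $2^k$ times. Its result does not depend on the earlier history of the path. Let $m$ be the least integer for which $3^m$ exceeds the length of the program.

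*Step 3: the layout.* Each instruction of the loop occurs in an arithmetic progression of $2^k$ rounds. Its pulses sum to a multiple of $(1-\operatorname{dist}(\tau,A))_+$, with coefficient at most $2\alpha\le\eta$ in absolute value. One gadget from Lemma 10 therefore supplies all of them. The same holds, with $r=0$, for each initial instruction.

Add a readout gate with input $\frac12+\frac34y_{X_1}$. Every gadget is attached to the memory tree by a single edge, so the graph is planar. The other two conditions on a layout hold by construction.

The numbers $\eta,\alpha,\omega$ have polynomial size and do not depend on $e$. The number $n$ of indices is polynomial in the input size and $\log(1/e)$. We can therefore choose $e$ of polynomial size so that all errors $O(ne)$ are at most $\omega/8$. Now apply Lemma 9.

*Step 4: reading the answer.* Let $t^*$ correspond to offset 2 in the first round after the program ends. At that time $Z\approx1$ and no pulse is present, so $y_{X_1}$ is within $2\alpha\le\frac18$ of the state of $X_1$. The readout input exceeds 1 if this state is 1, and lies in $(0,1)$ otherwise. By Lemma 13, the readout is nonzero at $\gamma^*=\delta/t^*$ exactly when the first bit of $\Phi^{2^k}(z)$ is 1. □

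**Remark 15** Both reductions use numbers of polynomial bit length and exponentially small margins. They concern the exact path, and assert nothing about noisy data or a coarse grid of parameters. The poor conditioning in Theorem 14 cannot be avoided unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, by Proposition 6.

**Conclusion.** With a Stieltjes matrix, a global minimizer of the ℓ₀- or capped ℓ₁-problem can be found in polynomial time at any parameter value. The local minimizer chosen by continuation is harder to find. Deciding whether it selects a variable is polynomial for nonnegative variables [10], $\mathrm P^{\mathrm{NP}}$-complete for signed variables and matrices near the identity, and PSPACE-complete on grid GMRFs. The last two cases are separated by the number of jumps, which the condition number controls. We leave open whether the linear dependence on $\kappa$ in Theorem 4 is optimal.
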